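# Efficiency of Composite Likelihood in Dense Gaussian Networks With Large Clusters: A Worst-Case Threshold at Condition Number Nine

Claude

*Autonomous unpublished manuscript*

We determine how much asymptotic efficiency the conditional composite likelihood can lose in a clustered Gaussian network with nonnegative partial correlations within clusters. Let $\kappa$ bound the condition number of the correlation matrix of the cluster means. As the smallest cluster size grows, the worst efficiency over networks and linear combinations of parameters tends to $1-2(\kappa-1)^2/(\kappa+1)^2$ for $\kappa\le3$, to $\kappa(9-\kappa)^2/(\kappa+3)^3$ for $3\le\kappa\le9$, and to zero for $\kappa\ge9$. For every $\kappa>9$, we construct networks with $p$ variables and $O(\log p)$ clusters in which the oracle estimator has efficiency $O(p^{-\alpha})$, where $\alpha>0$ tends to one as $\kappa$ grows.

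**Key Words:** Colored graphical model; Concentration matrix; Godambe information; Oracle property; Pseudolikelihood; Unbalanced clusters.

## 1. INTRODUCTION

Networks with many edges can be estimated from modest samples when their edges share parameters. The colored Gaussian models of Højsgaard and Lauritzen (2008) formalize this idea. Gao and Massam (2015) applied them to clustered dense networks, where one parameter describes all edges between two clusters. They fitted the model by a penalized product of full conditional likelihoods and proved an oracle property: asymptotically, their estimator behaves as if the zero edge classes were known. Li et al. (2021) extended the approach to unknown colorings.

The oracle in this statement also uses the composite likelihood. Gao and Massam described the resulting loss of efficiency relative to maximum likelihood as slight, but did not bound it. In this article, we find the best guarantee that holds for large clusters with nonnegative partial correlations within clusters, in terms of the condition number $\kappa$ of the correlation matrix of the cluster means.

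For $\kappa<9$, the guarantee is an explicit positive number, valid for any number of clusters, any graph between them, and any imbalance of their sizes. It reaches zero at $\kappa=9$. For $\kappa>9$, the variance of a linear combination of parameters can be inflated by a power of the dimension. In those examples, correctly removing the zero edge classes makes that combination far less accurate than performing no selection.

Earlier work gives exact efficiencies for particular models, or bounds that involve the whole distribution. Besag (1977) treated lattice schemes, and Mardia et al. (2009) studied full efficiency in closed exponential families. Forbes and Lauritzen (2015) identified linear concentration models in which score matching (Hyvärinen 2005) agrees with maximum likelihood. Liu and Ihler (2012) showed that the way conditional models are combined matters on unbalanced graphs. Anitescu, Chen, and Stein (2017) and Koehler, Heckett, and Risteski (2023) bounded the efficiency of related estimators through condition numbers and isoperimetric constants. With fixed positive correlations within clusters, however, the condition number of the full covariance matrix grows with the cluster sizes. To our knowledge, neither a sharp bound free of these sizes nor a finite threshold was known.

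Our examples use a device from quantum information, the instantaneous measurement protocols of Vaidman (2003) and Clark et al. (2010). Lemma 2 is a real, linear-algebraic version of their construction. We use it to make a pattern of zeros imitate equality constraints.

Section 2 defines the models and the efficiency. Section 3 states the main results, and Section 4 gives two ways to avoid the breakdown. Section 5 constructs the examples. All proofs are in the Supplementary Materials that follow Section 6.

## 2. PRELIMINARIES

### 2.1 CLUSTERED NETWORKS

Let $X\sim N_p(0,\Theta^{-1})$. Partition the variables into known clusters $V_1,\dots,V_K$ of sizes $m_a\ge2$, and let $\mathcal H$ be a graph on $\{1,\dots,K\}$. The clustered model has

1. one diagonal value $\theta_a$ and one off-diagonal value of $\Theta$ within each $V_a$;
2. one value for all entries between $V_a$ and $V_b$ when $ab$ is an edge of $\mathcal H$.

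All other entries are zero. For this coloring, equality of concentrations (RCON) and equality of partial correlations (RCOR) define the same model. A *network* is such a model together with a true positive definite $\Theta$ in it.

Let $Y_a$ be the mean of the variables in $V_a$, and put $W_a=\sum_{i\in V_a}(X_i-Y_a)^2$. Then

$$X^T\Theta X=Y^T\Omega Y+\sum_a d_aW_a,\qquad \Omega_{ab}=\sum_{i\in V_a,\,j\in V_b}\theta_{ij},\qquad d_a=\frac{m_a\theta_a-\Omega_{aa}/m_a}{m_a-1}. \tag{1}$$

This is a linear change of parameters. The $d_a$ are arbitrary positive numbers. The matrix $\Omega$ is an arbitrary positive definite element of $L$, the space of symmetric matrices supported on the diagonal and the edges of $\mathcal H$. The vector $Y\sim N_K(0,\Sigma)$, with $\Sigma=\Omega^{-1}$, and the variables $d_aW_a\sim\chi^2_{m_a-1}$ are mutually independent.

The partial correlation within $V_a$ is nonnegative exactly when

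$$\Omega_{aa}\le m_ad_a. \tag{2}$$

This holds, for example, when each variable is a latent cluster effect plus independent noise.

We write $\mathcal N(\kappa,m)$ for the class of networks in which (2) holds, every cluster has at least $m$ variables, and the correlation matrix of $Y$ has condition number at most $\kappa$. Neither $K$ nor $\mathcal H$ is restricted.

### 2.2 COMPOSITE LIKELIHOOD AND EFFICIENCY

For one observation, the product of the $p$ full conditional densities satisfies, up to a constant,

$$-2\ell_c=\sum_a\Big\{-m_a\log\theta_a+\frac{d_a^2W_a+(\Omega Y)_a^2/m_a}{\theta_a}\Big\}. \tag{3}$$

Let $H$ and $V$ be its sensitivity and variability matrices, and let $\mathcal I$ be the Fisher information. For a fixed network and sample size tending to infinity, the maximum composite likelihood estimator has asymptotic covariance $H^{-1}VH^{-1}$. When every edge class of the model is nonzero, this is also the oracle covariance in Theorem 2 of Gao and Massam (2015). We define

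$$\operatorname{eff}=\min_{c\ne0}\frac{c^T\mathcal I^{-1}c}{c^TH^{-1}VH^{-1}c}.$$

This quantity is unchanged by reparameterization and by rescaling the variables of any cluster.

Let $\mathcal C$ and $\mathcal S$ be the spaces of random variables spanned by the components of the composite score and of the likelihood score, respectively. The matrix $H$ is the covariance between the two scores. Hence eff is their smallest squared canonical correlation:

$$\operatorname{eff}=\min_{\psi\in\mathcal C}\max_{s\in\mathcal S}\operatorname{corr}^2(\psi,s)=\min_{s\in\mathcal S}\max_{\psi\in\mathcal C}\operatorname{corr}^2(\psi,s), \tag{4}$$

where zero elements are excluded.

## 3. WORST-CASE EFFICIENCY

### 3.1 THE ESTIMATING FUNCTIONS

Matrix inner products and norms are those of Frobenius. Put

$$G=\Omega YY^T-I,\qquad g_a=\frac{d_aW_a}{m_a-1}-1,\qquad h_a=(\Omega Y)_a^2-\Omega_{aa},$$

$$w_a=\frac1{m_a\theta_a},\qquad \varepsilon_a=\frac1{m_a(m_a-1)d_a+2\Omega_{aa}}.$$

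Differentiate (3), taking $\Omega$ and the $\theta_a$ as coordinates. The derivatives in $\Omega_{ab}$, $\Omega_{aa}$, and $\theta_a$ are nonzero multiples of $w_aG_{ab}+w_bG_{ba}$, $G_{aa}-g_a$, and $g_a-\varepsilon_ah_a$, respectively. Thus $\mathcal C$ is spanned by

$$w_aG_{ab}+w_bG_{ba}\quad(ab\in\mathcal H),\qquad G_{aa}-\varepsilon_ah_a,\qquad g_a-\varepsilon_ah_a. \tag{5}$$

The space $\mathcal S$ is spanned by the $g_a$ and by $s_A=Y^TAY-\operatorname{tr}(A\Sigma)$, $A\in L$.

Write $\psi_C=\langle C,G\rangle$. Apart from the terms in $\varepsilon_a$, the combinations of the first two families in (5) are the functions $\psi_C$ with

$$C_{ab}=\frac{2w_a}{w_a+w_b}A_{ab},\qquad A\in L. \tag{6}$$

Here $C=A+Q$, where $Q$ is skew-symmetric and $|Q_{ab}|\le|A_{ab}|$. Our guarantee uses no other property of the weights. Define

$$\Phi(\kappa)=\begin{cases}1-2\left(\dfrac{\kappa-1}{\kappa+1}\right)^2,&1\le\kappa\le3,\\[2mm] \dfrac{\kappa(9-\kappa)^2}{(\kappa+3)^3},&3\le\kappa\le9,\\[2mm] 0,&\kappa\ge9.\end{cases}$$

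**Lemma 1.** *Suppose $I\preceq\Sigma\preceq\kappa I$. Let $C=A+Q$, with $A\neq0$ symmetric, $Q$ skew-symmetric, and $\|Q\|\le\|A\|$. Then*

*(a) $\operatorname{var}\psi_C\ge8\|A\|^2/(\kappa+1)^2$;*

*(b) $\operatorname{corr}^2(\psi_C,s_A)\ge\Phi(\kappa)$;*

*(c) $\operatorname{corr}^2(\psi_C,s_A)\ge4\kappa/(\kappa+1)^2$ if $Q=0$.*

Part (c) is a form of the classical Kantorovich inequality.

### 3.2 THE EFFICIENCY CURVE AND THE THRESHOLD

**Theorem 1.** *For every $\kappa\ge1$ and $m\ge2$,*

$$\Phi(\kappa)-\frac5{\sqrt m}\ \le\ \inf_{\mathcal N(\kappa,m)}\operatorname{eff}\ \le\ \Phi(\kappa).$$

*The same bounds hold if the infimum is restricted to networks in which every edge class is nonzero.*

Table 1 compares $\Phi$ with the bound for equal weights $w_a$, which is positive for every $\kappa$. The threshold is therefore an effect of imbalance.

Table 1. Efficiency guarantees in the limit of large clusters

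| $\kappa$ | 1.5 | 2 | 3 | 5 | 7 | 9 |
|---|---|---|---|---|---|---|
| $\Phi(\kappa)$ | 0.920 | 0.778 | 0.500 | 0.156 | 0.028 | 0 |
| $4\kappa/(\kappa+1)^2$ | 0.960 | 0.889 | 0.750 | 0.556 | 0.438 | 0.360 |

Beyond the threshold, the loss can be polynomial in the number of variables and exponential in the number of clusters.

**Theorem 2.** *Let $\kappa>9$ and $m\ge2$. There are constants $c=c(\kappa,m)$ and $\alpha=\alpha(\kappa)>0$, with $\alpha\ge1-6/\sqrt{\kappa-1}$, and a sequence of networks in $\mathcal N(\kappa,m)$ with $p\to\infty$, such that*

$$K\le c\log p,\qquad \operatorname{eff}\le c\,p^{-\alpha}.$$

*In these networks every edge class is nonzero, every $\theta_a$ equals one, and $I\preceq\Sigma\preceq\kappa I$. Every network with the last two properties has $\operatorname{eff}\ge1/(8\kappa p)$.*

The last assertion shows that the limiting exponent one, as $\kappa\to\infty$, cannot be increased for such networks.

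## 4. REMARKS ON AVOIDING THE LOSS

The breakdown requires both zero constraints and unequal weights.

**Proposition 1.** *Consider a network in $\mathcal N(\kappa,m)$.*

*(a) Fit the composite likelihood with the complete graph in place of $\mathcal H$, and discard the estimates of the extra classes. Relative to maximum likelihood under $\mathcal H$, this estimator has efficiency at least $\kappa^{-2}$.*

*(b) Keep $\mathcal H$, but multiply the $a$th summand of (3) by the true value of $m_a\theta_a\operatorname{var}(Y_a)$. The resulting estimator has efficiency at least $4\kappa/(\kappa+1)^2-c_\kappa/\sqrt m$, where $c_\kappa$ depends only on $\kappa$.*

By (a), the oracle estimator in Theorem 2 has a variance at least of order $p^\alpha$ times that of the estimator without selection, for some linear combination of parameters. We also note that, by (1), exact maximum likelihood in a clustered network involves only $K\times K$ matrices.

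## 5. THE EXTREMAL EXAMPLES

We first build a chain of regressions in which shared parameters pass estimation errors from one layer to the next. A clustered model cannot share parameters between different pairs of clusters, so we then reproduce the sharing by zeros.

### 5.1 A CHAIN WITH SHARED PARAMETERS

Each layer $t\in\mathbb Z$ has eight sites: $x_j,y_j,z_j$ for $j=1,2$, and two idle sites. Define a block diagonal covariance matrix as follows.

- The site $(t,y_1)$ and the idle sites have variance 1. The site $(t,y_2)$ has variance $\kappa$.
- The pair $((t-1,x_j),(t+1,z_j))$ has a covariance matrix $\Gamma_j$ with eigenvalues 1 and $\kappa$.

Let $\Sigma_0$ be its restriction to layers $0,\dots,T$. Then $I\preceq\Sigma_0\preceq\kappa I$. Both $\Sigma_0$ and its inverse connect only layers at distance 0 or 2.

Let $u$ be an $8\times8$ matrix of norm one whose only possibly nonzero entries are

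$$u_{x_jy_j}=\beta_j,\qquad u_{y_jz_j}=\gamma_j\qquad(j=1,2).$$

For $0\le t<T$, let $u_t$ be the matrix of the same order as $\Sigma_0$ with $u$ in block $(t,t+1)$ and zeros elsewhere. The shared parameters are the coefficients of the matrices $u_t+u_t^T$.

### 5.2 REPLACING SHARED PARAMETERS BY ZEROS

An angle is *dyadic* if it is an integer multiple of $\pi/2^n$ for some $n$.

**Lemma 2.** *Let $k$ be a power of two. Let the $k\times k$ matrices $u^{(1)},\dots,u^{(k^2)}$, viewed as vectors, be the rows of a product of rotations in coordinate planes through dyadic angles. There exist $N$ and orthogonal matrices $O_0,O_1$ of order $kN$ such that*

*(a) the matrices $O_0^T(u^{(l)}\otimes I_N)O_1$ have pairwise disjoint supports;*

*(b) for every $k\times k$ matrix $B$ and $i=0,1$, all diagonal entries of $O_i^T(B\otimes I_N)O_i$ equal $\operatorname{tr}(B)/k$.*

Take $(\beta_1,\gamma_1,\beta_2,\gamma_2)$ with dyadic spherical angles. Such vectors are dense in the unit sphere. Since $u$ and $u^T$ occupy disjoint sets of coordinates, both belong to one basis of the kind in Lemma 2, with $k=8$.

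Let $O$ be block diagonal, with block $O_{t\bmod2}$ in layer $t$. For a matrix $M$ of the same order as $\Sigma_0$, write

$$\widetilde M=O^T(M\otimes I_N)O.$$

This map preserves products and transposes, and multiplies traces by $N$. Expand block $(t,t+1)$ of $M$ in the basis of Lemma 2, transposing it first if $t$ is odd. Part (a) gives

$$\widetilde M=\langle M,u_t\rangle\,\widetilde u_t\quad\text{on the support of }\widetilde u_t. \tag{7}$$

We now define a network with $8N$ clusters in each layer, so that $K=8N(T+1)$. Fix an integer $r\ge2$.

- The cluster means have covariance $\Sigma=\widetilde\Sigma_0$.
- The graph $\mathcal H$ joins all clusters whose layers are at distance 0 or 2. Between layers $t$ and $t+1$, its edges are the support of $\widetilde u_t$.
- Each cluster in layer $t$ has size $mr^t$ and $\theta_a=1$.

Then $\Omega=\Sigma^{-1}$ lies in $L$. Since $\Omega_{aa}\le1$, equation (1) gives $d_a\ge1$, and (2) holds. By Lemma 2(b), $\Sigma$ has constant diagonal. The network thus belongs to $\mathcal N(\kappa,m)$. Its weights $w_a$ decrease by the factor $r$ from each layer to the next.

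## 6. CONCLUSION

For large clusters satisfying (2), $\Phi(\kappa)$ is the best efficiency guarantee in terms of $\kappa$ that can accompany the oracle property. The loss is slight when the cluster means are weakly correlated. It can reach one half at $\kappa=3$ and has no bound from $\kappa=9$ onward.

These are worst-case statements about linear combinations of parameters, and our extremal networks have very unequal cluster sizes. We have not determined the best exponent in Theorem 2 for a given $\kappa$, or the exact worst case when small clusters are allowed.

## SUPPLEMENTARY MATERIALS

### S.1 PROOF OF LEMMA 1

Writing $Y=\Sigma^{1/2}Z$ with $Z$ standard normal gives, for any $C$ and symmetric $A$,

$$\operatorname{cov}(\psi_C,s_A)=2\langle C,A\Sigma\rangle,\quad \operatorname{var}s_A=2\operatorname{tr}(A\Sigma A\Sigma),\quad \operatorname{var}\psi_C=2\|\operatorname{sym}(\Omega^{1/2}C\Sigma^{1/2})\|^2, \tag{8}$$

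where $\operatorname{sym}M=(M+M^T)/2$.

Work in an orthonormal eigenbasis of $\Sigma$. For each matrix position, let $\lambda$ and $\mu$ be the eigenvalues of its row and column, and let $\xi$ and $\eta$ be the entries of $A$ and $Q$. Put

$$\sigma=\frac{\lambda+\mu}2,\qquad\omega=\frac{\mu-\lambda}2,\qquad\zeta=\sigma\xi+\omega\eta.$$

For $C=A+Q$, the three quantities in (8) are twice the following sums over all positions:

$$S_1=\sum\xi\zeta,\qquad S_2=\sum\lambda\mu\,\xi^2,\qquad S_3=\sum\frac{\zeta^2}{\lambda\mu}. \tag{9}$$

*(a)* We have $\lambda\mu\le\sigma^2$ and $|\omega|/\sigma\le(\kappa-1)/(\kappa+1)$. The triangle inequality gives

$$\sqrt{S_3}\ge\|A\|-\frac{\kappa-1}{\kappa+1}\|Q\|\ge\frac{2\|A\|}{\kappa+1}.$$

*(b)* The cases $\kappa=1$ and $\kappa\ge9$ are immediate. Otherwise, define positive constants by

$$(c_1,c_2,c_3)=\begin{cases}\left(\dfrac2{\kappa+1},\ \dfrac{(\kappa+1)\Phi(\kappa)}2,\ \dfrac{(\kappa-1)^2}{2(\kappa+1)}\right),&1<\kappa\le3,\\[3mm] \left(\dfrac{9-\kappa}{2(\kappa+3)},\ \dfrac{2\kappa(9-\kappa)}{(\kappa+3)^2},\ \dfrac{9(\kappa-1)^2}{2(\kappa+3)^2}\right),&3\le\kappa<9.\end{cases}$$

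In both cases, substitution gives

$$c_1c_2=\Phi(\kappa),\qquad c_1+c_2+c_3=2,\qquad 4c_3(1-c_1)=(\kappa-1)(1-c_1c_2), \tag{10}$$

$$c_1(\kappa+1)\le2,\qquad c_1(\kappa-1)^2\le4c_3. \tag{11}$$

In the first case, (11) holds with equality. In the second, $1-\Phi(\kappa)=27(\kappa-1)^2/(\kappa+3)^3$, and (11) reduces to $(\kappa-1)(\kappa-3)\ge0$ and $(\kappa-3)^2\ge0$.

We claim that, for all $\lambda,\mu\in[1,\kappa]$ and all $\xi,\eta$,

$$F:=2\xi\zeta-c_1\lambda\mu\,\xi^2-c_2\frac{\zeta^2}{\lambda\mu}+c_3(\eta^2-\xi^2)\ge0. \tag{12}$$

By continuity we may assume $0<|\lambda-\mu|<\kappa-1$. Eliminating $\eta$ yields

$$\omega^2F=(c_3-c_1\omega^2)\lambda\mu\,\xi^2+2(\omega^2-c_3\sigma)\xi\zeta+\Big(c_3-\frac{c_2\omega^2}{\lambda\mu}\Big)\zeta^2.$$

The first coefficient is positive by (11). The determinant of this quadratic form is $\omega^2\Delta(\lambda,\mu)$, where

$$\Delta(\lambda,\mu)=c_3(\lambda+\mu-c_1\lambda\mu-c_2-c_3)-\tfrac14(1-c_1c_2)(\lambda-\mu)^2.$$

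The function $\Delta$ is concave in each argument separately, so its minimum on $[1,\kappa]^2$ occurs at a corner. By (10) and (11),

$$\Delta(1,1)=\Delta(1,\kappa)=\Delta(\kappa,1)=0,\qquad\Delta(\kappa,\kappa)=c_3(\kappa-1)\{2-c_1(\kappa+1)\}\ge0.$$

This proves (12). Summing it over positions and using $\|Q\|\le\|A\|$, we obtain

$$2S_1\ge c_1S_2+c_2S_3\ge2\sqrt{\Phi(\kappa)S_2S_3}.$$

*(c)* Now $\zeta=\sigma\xi$. The harmonic mean $\lambda\mu/\sigma$ lies in $[1,\kappa]$, so $\lambda\mu+\kappa\sigma^2/(\lambda\mu)\le(\kappa+1)\sigma$. Hence $(\kappa+1)S_1\ge S_2+\kappa S_3\ge2\sqrt{\kappa S_2S_3}$. ∎

### S.2 PROOF OF THE LOWER BOUND IN THEOREM 1

Rescale the clusters so that $\Sigma$ has constant diagonal and $I\preceq\Sigma\preceq\kappa I$. By (5), every $\psi\in\mathcal C$ has the form

$$\psi=\psi_0-\sum_a\varepsilon_a(A_{aa}+\nu_a)h_a,\qquad\psi_0=\psi_C+\sum_a\nu_ag_a,$$

with $C$ as in (6). We have $\operatorname{var}\psi_0=2(S_3+S_4)$, where $S_4=\sum_a\nu_a^2/(m_a-1)$. The $g_a$ lie in $\mathcal S$ and are independent of $Y$. By Lemma 1(b), the projection of $\psi_0$ on $\mathcal S$ therefore retains at least the fraction $\Phi(\kappa)$ of its variance.

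For any coefficients $b_a$,

$$\operatorname{var}\sum_ab_ah_a=2\sum_{a,a'}b_ab_{a'}\Omega_{aa'}^2\le2\sum_ab_a^2(\Omega^2)_{aa}\le2\sum_ab_a^2\Omega_{aa}.$$

Condition (2) gives $\varepsilon_a\le1/(m_a\Omega_{aa})$, and hence $\varepsilon_a^2\Omega_{aa}\le\kappa/m_a^2$. Lemma 1(a) and the Cauchy–Schwarz inequality now give

$$\operatorname{var}(\psi-\psi_0)\le2\kappa\Big(\frac{\|A\|}m+\sqrt{\frac{S_4}m}\Big)^2\le\epsilon^2\operatorname{var}\psi_0,\qquad\epsilon^2=\kappa\Big\{\frac{(\kappa+1)^2}{4m^2}+\frac1m\Big\}. \tag{13}$$

So the sine of the angle between $\psi$ and $\psi_0$ is at most $\epsilon$.

For unit vectors $f,f'$, the only possibly nonzero eigenvalues of $ff^T-f'f'^T$ are plus and minus the sine of their angle. The squared lengths of their projections on any subspace thus differ by at most that sine. By (4), $\operatorname{eff}\ge\Phi(\kappa)-\epsilon$.

If $\kappa\le9$ and $m\ge25$, then $\epsilon^2\le18/m$. In all other cases, the stated lower bound is negative. ∎

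### S.3 PROOF OF LEMMA 2

The argument follows the teleportation and angle-doubling scheme of Clark et al. (2010).

Let $q=2^n$, and index the standard basis $\delta_c$ of $\mathbb R^q$ by $c\in\mathbb F_2^n$. Let $\mathcal P_q$ consist of the $q^2$ signed permutation matrices

$$P_{ab}\delta_c=(-1)^{b\cdot c}\delta_{c+a},\qquad a,b\in\mathbb F_2^n.$$

They form an orthogonal basis of the $q\times q$ matrices and satisfy

$$P_{ab}^T=(-1)^{a\cdot b}P_{ab},\qquad P_{ab}P_{a'b'}=(-1)^{a\cdot b'+a'\cdot b}P_{a'b'}P_{ab}.$$

For skew-symmetric $J\in\mathcal P_q$, put $R_J(\phi)=e^{\phi J}=I\cos\phi+J\sin\phi$. For $c\neq c'$, the matrix $\delta_c\delta_{c'}^T-\delta_{c'}\delta_c^T$ is a combination, with coefficients $\pm2/q$, of the $P_{ab}$ with $a=c+c'$ and $a\cdot b=1$. These are skew-symmetric and commute. Every dyadic rotation in a coordinate plane is therefore a product of matrices $R_J(\phi)$ with dyadic $\phi$.

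Call an orthogonal $q\times q$ matrix $U$ *admissible* if there are an integer $N'$, an orthonormal basis $\mathcal E$ of $\mathbb R^q\otimes\mathbb R^{N'}$, and orthonormal bases $\mathcal F_P$ of $\mathbb R^{N'}$, one for each $P\in\mathcal P_q$, with the following property. For all $P$, $e\in\mathcal E$, and $f\in\mathcal F_P$, the linear form

$$v\mapsto\langle e,Pv\otimes f\rangle$$

is a multiple, possibly zero, of one coordinate of $Uv$. The identity is admissible, with $N'=1$.

*Step 1. Write $R=R_J$. If $U_+=UR(-\phi)$ and $U_-=UR(\phi)$ are admissible, so is $U$.*

Let $N_\pm$, $\mathcal E_\pm$, and $\mathcal F_P^\pm$ be the corresponding data. For an orthogonal $q\times q$ matrix $M$, put

$$b(M)=q^{-1/2}\sum_c\delta_c\otimes M\delta_c.$$

The vectors $b(P'R(\phi))$, $P'\in\mathcal P_q$, form an orthonormal basis of $\mathbb R^q\otimes\mathbb R^q$. Take $\mathbb R^{N'}=\mathbb R^q\otimes\mathbb R^{N_+}\otimes\mathbb R^{N_-}$, and let $\mathcal E$ consist of the vectors

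$$e=b(P'R(\phi))\otimes f_+\otimes f_-,\qquad P'\in\mathcal P_q,\quad f_\pm\in\mathcal F_{P'}^\pm. \tag{14}$$

Given $P$, choose a sign $s$ with $R(\phi)P=PR(s\phi)$. Let $\mathcal F_P$ consist of the vectors $f=\{(P\otimes I)e_s\}\otimes\delta$. Here $e_s\in\mathcal E_s$, the vector $\delta$ runs through the standard basis of $\mathbb R^{N_{-s}}$, and the tensor factors are placed in their proper order. Then

$$\begin{aligned}\langle e,Pv\otimes f\rangle&=q^{-1/2}\langle f_{-s},\delta\rangle\,\big\langle(P\otimes I)e_s,\ P'R(\phi)Pv\otimes f_s\big\rangle\\&=\pm q^{-1/2}\langle f_{-s},\delta\rangle\,\big\langle e_s,\ P'R(s\phi)v\otimes f_s\big\rangle.\end{aligned}$$

This is a multiple of a coordinate of $U_sR(s\phi)v=Uv$, as required.

*Step 2. All the products in the lemma are admissible.*

Suppose $U'$ is admissible. If $\phi\in\pi\mathbb Z$, so is $U'R(\phi)=\pm U'$. By Step 1, admissibility of $U'R(2\phi)$ implies that of $U'R(\phi)$. Thus $U'R(\phi)$ is admissible for every dyadic $\phi$, and induction on the number of factors proves the claim. A final application of Step 1 with $\phi=0$ ensures that $\mathcal E$ has the form (14).

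*Step 3. Construction of $O_0$ and $O_1$.*

Take $q=k^2$ and $\operatorname{vec}B=\sum_cB\delta_c\otimes\delta_c$. Apply Step 2 to the matrix $U$ with rows $\operatorname{vec}u^{(l)}$, and put $N=kN'$. The columns of $O_0$ are the vectors of $\mathcal E$. The columns of $O_1$ are

$$b(P)\otimes f,\qquad P\in\mathcal P_k,\quad f\in\mathcal F_{I\otimes P},$$

with $b$ now defined in dimension $k$. Note that $I\otimes P\in\mathcal P_q$. We have

$$\big\langle e,(B\otimes I_N)(b(P)\otimes f)\big\rangle=k^{-1/2}\big\langle e,\{(I\otimes P)\operatorname{vec}B\}\otimes f\big\rangle.$$

Each entry of $O_0^T(B\otimes I_N)O_1$ is therefore a fixed multiple of $\langle u^{(l)},B\rangle$ for a single $l$. This proves (a).

Every column of $O_0$ or $O_1$ is a tensor product of some $b(M)$ and a unit vector. Also, $\langle b(M),(B'\otimes I)b(M)\rangle$ is the trace of $B'$ divided by its order. Taking $B'=B\otimes I_k$ for $O_0$ and $B'=B$ for $O_1$ proves (b). ∎

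### S.4 PROOF OF THE UPPER BOUND IN THEOREM 1

It suffices to treat $1<\kappa\le9$, since the classes increase with $\kappa$ and the case $\kappa=1$ is trivial. Use the network of Section 5, and put

$$C=\frac2{r+1}\sum_{t=0}^{T-1}(r\widetilde u_t+\widetilde u_t^T).$$

This matrix has the form (6) and zero diagonal, so $\psi_C\in\mathcal C$. We compute its largest squared correlation with $\mathcal S$, which bounds eff from above by (4).

*Reduction to the chain.* Let $\Pi$ be the orthogonal projection on $L$. By (8), the projection of $\psi_C$ on $\mathcal S$ is $s_A$, where $A\in L$ is the unique solution of

$$\Pi(\Sigma A\Sigma)=\Pi\operatorname{sym}(C\Sigma).$$

Let $L_0$ be the space of matrices $A(v)=\sum_tv_t(\widetilde u_t+\widetilde u_t^T)$. For $A\in L_0$, both $\Sigma A\Sigma$ and $\operatorname{sym}(C\Sigma)$ have the form $\widetilde M$ and connect only layers at odd distance. By (7), their projections lie in $L_0$. The positive definite map $A\mapsto\Pi(\Sigma A\Sigma)$ thus maps $L_0$ onto itself, and the solution lies in $L_0$.

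Write $\operatorname{var}s_{A(v)}=2Nv^TDv$ and $\operatorname{cov}(\psi_C,s_{A(v)})=2Nb^Tv$. The required squared correlation is $2Nb^TD^{-1}b/\operatorname{var}\psi_C$. The matrix $D$ is tridiagonal, and $D\succeq2I$.

Before the map $M\mapsto\widetilde M$ is applied, all matrices split over the triples $(t-1,x_j),(t,y_j),(t+1,z_j)$. Let $\bar S_1,\bar S_2,\bar S_3$ be the contributions to (9) of the two triples centered in one interior layer, with $v=\mathbf 1$. Then $b=\bar S_1\mathbf 1$ and $D\mathbf 1=\bar S_2\mathbf 1$, up to bounded errors in the first and last coordinates. Hence

$$b^TD^{-1}b=T\bar S_1^2/\bar S_2+O(1),\qquad \operatorname{var}\psi_C=2N\{T\bar S_3+O(1)\}.$$

Letting $T\to\infty$ gives

$$\inf_{\mathcal N(\kappa,m)}\operatorname{eff}\le\frac{\bar S_1^2}{\bar S_2\bar S_3}. \tag{15}$$

The right side does not involve $N$ and is continuous in $u$ and $1/r$. We may therefore let $r\to\infty$ and drop the dyadic restriction on $u$. By homogeneity, we may also drop its normalization.

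*Choice of the triples.* In this limit, row $y_j$ of the symmetric part of $C$ is $(\beta_j,\gamma_j)$ in the coordinates $(x_j,z_j)$. The same row of the skew-symmetric part is $(-\beta_j,\gamma_j)$. Any two plane vectors of equal length take this form in a suitable orthonormal basis, because their sum and difference are orthogonal.

Fix $\tau>1$ and $f_1,f_2\ge0$ with $f_1+f_2=1$. We can thus choose $\beta_j,\gamma_j,\Gamma_j$ so that, in an eigenbasis of $\Gamma_j$, the two rows are

$$\sqrt{f_j}\,\big(\sqrt{\tau^2-1},\,1\big)\qquad\text{and}\qquad\sqrt{f_j}\,\big(0,\,(-1)^j\tau\big).$$

Here the first eigenvalue is the one equal to the variance of $y_j$. Put

$$M=\tau^2-1,\qquad\bar\lambda=f_1+\kappa f_2,\qquad\zeta_0=\tfrac12\{\kappa+1-\tau(\kappa-1)\}.$$

By (9), the right side of (15) becomes

$$\frac{(\zeta_0+M\bar\lambda)^2}{\big[\kappa+M\{(\kappa+1)\bar\lambda-\kappa\}\big]\,(\zeta_0^2/\kappa+M)}. \tag{16}$$

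For $3\le\kappa\le9$, take $\tau=2$ and $\bar\lambda=1$. Then (16) equals $\kappa(9-\kappa)^2/(\kappa+3)^3$.

For $1<\kappa\le3$, take $\tau=(\kappa+1)/(\kappa-1)$, so that $\zeta_0=0$ and $M=4\kappa/(\kappa-1)^2$. Take also

$$\bar\lambda=\frac{2\kappa(1-1/M)}{\kappa+1}=1+\frac{(\kappa-1)(3-\kappa)}{2(\kappa+1)}\in[1,\kappa].$$

Then (16) equals $4\kappa(1-1/M)/(\kappa+1)^2=\Phi(\kappa)$.

*Nonzero edge classes.* Run the construction with $\kappa'<\kappa$, and perturb $\Omega$ within $L$, keeping $\theta_a=1$. An arbitrarily small perturbation makes every edge class nonzero while preserving $I\preceq\Sigma\preceq\kappa I$ and membership in $\mathcal N(\kappa,m)$. For a fixed model, eff is continuous in the parameter. Letting $\kappa'\uparrow\kappa$ completes the proof. ∎

### S.5 PROOF OF THEOREM 2

Use the network of Section 5 with $\beta_2=\gamma_2=0$, and omit the subscript 1. Put

$$R_+=\beta^2+\gamma^2\Gamma_{zz},\qquad R_-=\beta^2\Gamma_{xx}+\gamma^2,\qquad R_0=-\beta\gamma\Gamma_{xz}.$$

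Our choices will have $R_0>0$. Since $R_+R_->R_0^2$, the equation

$$(R_++R_-/r)\rho=R_0(1+\rho^2/r) \tag{17}$$

has roots $0<\rho_1<\sqrt r<\rho_2$. Suppose for now that $\rho_1>1$.

*A score nearly orthogonal to $\mathcal C$.* Let $A=A(v)$ as in Section S.4. Changing the signs of all variables in odd layers preserves the distribution. It reverses the signs of $s_A$ and of the functions in (5) that belong to edges between consecutive layers. It fixes the other functions in (5).

To maximize the correlation with $s_A$, it therefore suffices to consider $\psi_C$, where $C$ is obtained by (6) from some $B\in L$ supported between consecutive layers. By (7),

$$\langle C,A\Sigma\rangle=\frac{2r}{r+1}\sum_t\big\langle B_{t,t+1},(A\Sigma+\Sigma A/r)_{t,t+1}\big\rangle=\frac{2r}{r+1}\sum_{t=0}^{T-1}E_t\langle B,\widetilde u_t\rangle,$$

where

$$E_t=(R_++R_-/r)v_t-R_0(v_{t-1}+v_{t+1}/r),\qquad v_{-1}=v_T=0.$$

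Choose $v_t=\rho_1^t-\rho_1^T\rho_2^{t-T}$ for $0\le t\le T$. By (17), $E_t=0$ for $t\ge1$, and

$$E_0=R_0(\rho_1^{-1}-\rho_1^T\rho_2^{-T-1})\in(0,R_0).$$

Thus $|\langle C,A\Sigma\rangle|\le2R_0\sqrt N\|B\|$. Moreover, $\operatorname{var}s_A\ge4Nv_{T-1}^2$, and Lemma 1(a) gives $\operatorname{var}\psi_C\ge8\|B\|^2/(\kappa+1)^2$. By (4) and (8),

$$\operatorname{eff}\le\frac{(\kappa+1)^2R_0^2}{v_{T-1}^2},\qquad v_{T-1}=\rho_1^{T-1}(1-\rho_1/\rho_2).$$

The integer $N$ does not depend on $T$, and $r^T\le p\le16Nmr^T$. Hence $K=O(\log p)$ and $\operatorname{eff}=O(p^{-\alpha})$, with $\alpha=2\log\rho_1/\log r$.

*Choice for any $\kappa>9$.* Take $\beta=\kappa^{1/4}\gamma>0$ and

$$\Gamma_{zz}=\sqrt\kappa,\qquad\Gamma_{xx}=1+\kappa-\sqrt\kappa,\qquad\Gamma_{xz}=-\kappa^{1/4}(\sqrt\kappa-1).$$

This matrix has trace $1+\kappa$ and determinant $\kappa$, as required. As $r\to\infty$,

$$\rho_1\to\frac{R_0}{R_+}=\frac{\sqrt\kappa-1}2>1.$$

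Fix a large $r$, and replace the angle of $(\beta,\gamma)$ by a nearby dyadic one. Then $\rho_1>1$ and $\alpha>0$.

*Choice for $\kappa>37$.* This is the range in which $1-6/\sqrt{\kappa-1}$ is positive. Take $r=4$, $\beta=\gamma=2^{-1/2}$, and

$$\Gamma=I+\frac{\kappa-1}5\begin{pmatrix}4&-2\\-2&1\end{pmatrix}.$$

With $\rho_1=2e^{-s}$, equation (17) reads $2\cosh s=2+25/\{2(\kappa-1)\}$. So $s\le5/\sqrt{2(\kappa-1)}$, and

$$\alpha=1-\frac s{\log2}\ge1-\frac{5.2}{\sqrt{\kappa-1}}>0.$$

Both choices leave room to use a slightly smaller $\kappa'$. The perturbation at the end of Section S.4 then makes all edge classes nonzero while at most doubling eff.

*The last assertion.* Suppose that every $\theta_a=1$ and $I\preceq\Sigma\preceq\kappa I$. The eigenvalues of $\Theta$ are the $d_a\in[1,2]$ and those of the matrix $(\Omega_{ab}/\sqrt{m_am_b})$. They all lie in $[1/(\kappa p),2]$.

For a $p\times p$ direction $B$ in the model, the composite score is $-\langle C,\Theta XX^T-I\rangle$, with $C=B-\frac12\operatorname{diag}(B)\Theta$. Put $\tau=\operatorname{tr}(B\Theta^{-1}B)$. The Cauchy–Schwarz inequality gives $B_{ii}^2\le(B\Theta^{-1}B)_{ii}$. Therefore

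$$\langle C,B\Theta^{-1}\rangle=\tau-\tfrac12\sum_iB_{ii}^2\ge\frac\tau2,\qquad\operatorname{tr}\{(B\Theta^{-1})^2\}\le\kappa p\tau,$$

$$\|\Theta^{1/2}C\Theta^{-1/2}\|^2\le2\Big(\tau-\tfrac34\sum_iB_{ii}^2\Big)\le2\tau.$$

By (8), applied in dimension $p$, the two scores in direction $B$ have squared correlation at least $1/(8\kappa p)$. Equation (4) finishes the proof. ∎

### S.6 PROOF OF PROPOSITION 1

Rescale as in Section S.2.

*(a)* For the complete graph, $\mathcal C\subseteq\mathcal S$ and the dimensions agree. The estimator thus has the asymptotic covariance of maximum likelihood in the complete model. For $A\in L$, its asymptotic variance for $\langle A,\Omega\rangle$ is $2\operatorname{tr}(A\Omega A\Omega)\le2\|A\|^2$.

Under $\mathcal H$, the information in direction $B\in L$ is $\frac12\operatorname{tr}(B\Sigma B\Sigma)\le\frac12\kappa^2\|B\|^2$. The asymptotic variance of maximum likelihood is therefore at least $2\|A\|^2/\kappa^2$. The estimates of the $d_a$ have the same asymptotic covariance under both methods and are asymptotically independent of those of $\Omega$.

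*(b)* The multipliers are invariant under rescaling of clusters. After rescaling, they replace all $w_a$ in (5) by one constant and leave the other two families unchanged. Hence $Q=0$ in (6). Repeat Section S.2 with Lemma 1(c) in place of Lemma 1(b), and use (13). ∎

## REFERENCES

Anitescu, M., Chen, J., and Stein, M. L. (2017), "An Inversion-Free Estimating Equations Approach for Gaussian Process Models," *Journal of Computational and Graphical Statistics*, 26, 98–107.

Besag, J. (1977), "Efficiency of Pseudolikelihood Estimation for Simple Gaussian Fields," *Biometrika*, 64, 616–618.

Clark, S. R., Connor, A. J., Jaksch, D., and Popescu, S. (2010), "Entanglement Consumption of Instantaneous Nonlocal Quantum Measurements," *New Journal of Physics*, 12, 083034.

Forbes, P. G. M., and Lauritzen, S. (2015), "Linear Estimating Equations for Exponential Families With Application to Gaussian Linear Concentration Models," *Linear Algebra and Its Applications*, 473, 261–283.

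Gao, X., and Massam, H. (2015), "Estimation of Symmetry-Constrained Gaussian Graphical Models: Application to Clustered Dense Networks," *Journal of Computational and Graphical Statistics*, 24, 909–929.

Højsgaard, S., and Lauritzen, S. L. (2008), "Graphical Gaussian Models With Edge and Vertex Symmetries," *Journal of the Royal Statistical Society*, Series B, 70, 1005–1027.

Hyvärinen, A. (2005), "Estimation of Non-Normalized Statistical Models by Score Matching," *Journal of Machine Learning Research*, 6, 695–709.

Koehler, F., Heckett, A., and Risteski, A. (2023), "Statistical Efficiency of Score Matching: The View From Isoperimetry," in *International Conference on Learning Representations*.

Li, Q., Sun, X., Wang, N., and Gao, X. (2021), "Penalized Composite Likelihood for Colored Graphical Gaussian Models," *Statistical Analysis and Data Mining*, 14, 366–378.

Liu, Q., and Ihler, A. (2012), "Distributed Parameter Estimation via Pseudo-Likelihood," in *Proceedings of the 29th International Conference on Machine Learning*.

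Mardia, K. V., Kent, J. T., Hughes, G., and Taylor, C. C. (2009), "Maximum Likelihood Estimation Using Composite Likelihoods for Closed Exponential Families," *Biometrika*, 96, 975–982.

Vaidman, L. (2003), "Instantaneous Measurement of Nonlocal Variables," *Physical Review Letters*, 90, 010402.
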